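# Decentralized Phase Retrieval: Exact Recovery and a Sharp Sample–Communication Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mix–gradient–mix method for real Gaussian phase retrieval over a network, started from independent Gaussian vectors. Its existing guarantee reaches a fixed accuracy $\varepsilon$ and needs more than $d^4/\varepsilon^2$ measurements. We prove that the unchanged method converges linearly to the exact signal from $O(d\log d)$ measurements when the starts are small. With a suitable step size, this holds on every connected graph, for every partition of the data, and with a single gossip round per block. The network enters the sample bound through return probabilities of the gossip walk. A converse shows that this dependence is sharp up to constants on bounded-degree expanders. Starts of constant size are covered with $O(d\log^3 d)$ measurements and longer gossip blocks. Clipping the residuals gives the optimal order $O(d)$.

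## 1 Introduction

Phase retrieval asks for a vector in $\mathbb R^d$ given only its squared projections. In the decentralized version, $M$ measurements are split among $K$ nodes, which keep their data and exchange estimates with their neighbors. Anonymous (2026) analyzed GOSSIP-PR, a method that places each local gradient step between two blocks of $q$ gossip rounds. Their main theorem gives accuracy $\varepsilon$ at one prescribed iteration. Its sample size is a large polynomial in $Kd/\varepsilon$, and $q$ also grows as $\varepsilon$ decreases. They leave open both a near-linear sample bound and arbitrary accuracy from a fixed dataset.

We resolve both questions, and we ask in addition how many measurements the method needs for a given amount of communication. When $q$ is small, the nodes do not simulate centralized descent. Each measurement acts back on its owner, with a strength set by how often the gossip walk returns there. The quartic loss has no restricted isometry property at these sample sizes, so this feedback has to be controlled along the trajectory.

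Theorem 1 proves exact linear convergence from order $\chi d\log d$ measurements, where $\chi\ge1$ measures the feedback. Theorem 2 gives the converse, and Theorem 3 removes the logarithm by clipping. Table 1 compares the budgets.

**Table 1.** Sufficient orders, with spectral gap $1-\rho$ and all parameters other than $\varepsilon$ polynomial in $d$.

| Result | Start | Measurements | Rounds per block | Recovery |
|---|---|---|---|---|
| Anonymous (2026) | up to constant size | $\mathrm{poly}(Kd/\varepsilon)$ | $\log(d/\varepsilon)/(1-\rho)$ | accuracy $\varepsilon$ |
| Theorem 1(b) | up to constant size | $d\log^3d$ | $\log(K\log d)/(1-\rho)$ | exact |
| Theorem 1(a), constant step | small | $d\log d$ | $\log(K\log d)/(1-\rho)$ | exact |
| Theorem 1(a), step adapted to the graph | small | $d\log d$ | $1$ | exact |
| Theorem 3, clipped | up to constant size | $d$ | $\log K/(1-\rho)$ | exact |

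### 1.1 Related work

**Recovery from random initialization.** Chen et al. (2019) proved that centralized gradient descent on the quartic loss succeeds from a random start when $M\gtrsim d\log^{13}M$. They combine the leave-one-out method of Ma et al. (2018) with random-sign sequences. Kovačević et al. (2026) obtained exact centralized recovery from $O(d)$ samples, using a truncated activation and a small start. Theorem 3 is a network counterpart of their result, and truncation itself goes back to Chen & Candès (2015). Chen, Shen & Xu (2026) found sharp thresholds for randomly initialized message passing. All of these methods work on pooled data.

**Distributed optimization and estimation.** Zhao et al. (2018) proved convergence of a distributed Wirtinger flow to approximate KKT points. Maros & Scutari (2023) analyzed decentralized matrix sensing from small random starts under an in-network restricted isometry property. For decentralized stochastic gradient descent, Vogels et al. (2022) and Takezawa et al. (2026) replaced the spectral gap by sums over the whole gossip spectrum. Our return sum is a nodewise version of those quantities.

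**Proof techniques.** We use the leave-one-out idea of the papers above, which Kim & Chung (2022) combined with small starts in matrix completion. Our escape argument follows the thin-region coupling of Jin et al. (2017). Invariant cones and shadowing are classical in hyperbolic dynamics (Hirsch et al., 1977), and the measure-zero step in Theorem 2 follows Lee et al. (2016). The ingredients specific to this paper are a bound on the network feedback in measurement space and a leave-one-out trajectory matched to the true one at its escape time.

## 2 Preliminaries and problem formulation

### 2.1 Measurements and the global objective

Let $d\ge3$ and $K\ge2$, and fix a unit vector $x_\star\in\mathbb R^d$. The rows $a_1,\dots,a_M$ of $A$ are independent standard Gaussian vectors, and $b_j=a_j^\top x_\star$. The pair $(a_j,b_j^2)$ is stored at a node $o(j)$ fixed in advance. Node $i$ holds $m_i\ge1$ pairs, and $\pi=K\max_i m_i/M\in[1,K]$ measures the imbalance.

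The pooled loss is $F(x)=\frac1{4M}\sum_j((a_j^\top x)^2-b_j^2)^2$, and $F_{\rm pop}=\mathbb EF$.

### 2.2 Network and independent initialization

The gossip matrix $W$ is symmetric, stochastic and supported on the graph. With $J=\mathbf 1\mathbf 1^\top/K$, we assume $\rho=\|W-J\|<1$. For $q\ge1$ put
$$P=W^q,\qquad Q=P^2,\qquad \lambda=\rho^{2q},\qquad R_n=Q^n-J\succeq0 .$$
The *mixing sum* and the *return sum* are
$$\tau_{\rm mix}=\sum_{n\ge1}\max_i\sum_k|(R_n)_{ik}|,\qquad \tau_{\rm ret}=K\sum_{n\ge1}\max_i\,(R_n)_{ii}.$$
Since $\|R_n\|=\lambda^n$, they satisfy
$$\frac{\lambda}{1-\lambda}\le\tau_{\rm mix}\le\sum_{n\ge1}\min\{2,\sqrt K\lambda^n\},\qquad \tau_{\rm ret}\le\frac{K\lambda}{1-\lambda}.\tag{1}$$

Each node draws $x_i^0\sim\mathcal N(0,\sigma_0^2I_d/d)$, independently of the other nodes and of the data. Throughout, $0<\sigma_0\le1/4$ and the step size satisfies $0<\eta\le1/12$. A signal of norm $r$ reduces to this case with step $\eta r^2$ and scale $\sigma_0/r$. These ranges therefore contain all steps and scales allowed by Anonymous (2026).

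## 3 Algorithm

Stack the node states as the rows of $X^t$. GOSSIP-PR iterates
$$Y^t=PX^t,\qquad X^{t+1}=P\,[Y^t-\eta G(Y^t)],\qquad G(Y)_i=\frac KM\sum_{j:\,o(j)=i}\phi_j(a_j^\top y_i)\,a_j,\tag{2}$$
where $y_i$ is row $i$ of $Y$ and $\phi_j(u)=u^3-b_j^2u$. One iteration costs $2q$ communication rounds.

The *clipped method at level $B$* is (2) with
$$\phi_j(u)=\mathbb 1\{|b_j|\le B\}\int_0^u\big(3\min\{v^2,B^2\}-b_j^2\big)\,dv .\tag{3}$$
This residual is $3B^2$-Lipschitz and vanishes at $0$ and $\pm b_j$. It equals $u^3-b_j^2u$ when $|u|,|b_j|\le B$.

## 4 Main results and convergence analysis

### 4.1 Recovery guarantee and its interpretation

Fix failure budgets $p,\zeta\in(0,1)$ and define
$$L=\log\frac{M}{\eta\sigma_0p\zeta},\qquad D=d+L^3,\qquad \chi=1+\eta\tau_{\rm ret}.$$
Below, $C_\star$ is a sufficiently large universal constant.

**Theorem 1 (Exact recovery by GOSSIP-PR).** *Assume one of the following.*

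*(a) Small starts:*
$$\sigma_0\le \frac{p^2}{C_\star dK^3L^2},\qquad C_\star L^2\,\eta\pi\tau_{\rm mix}\le1,\qquad M\ge C_\star\,\chi DL .$$

*(b) Any $\sigma_0\le1/4$:*
$$C_\star KL^2\rho^q\le1,\qquad M\ge C_\star DL^3.$$

*Then, with probability at least $1-p-\zeta-2e^{-d/4}$, there is a sign $s_\star$ such that*
$$\max_i\|x_i^t-s_\star x_\star\|\le(1-\eta/2)^{t-T}\quad\text{for all }t\ge T:=\Big\lceil\frac{C_\star}{\eta}\log\frac{Kd}{\sigma_0p}\Big\rceil.\tag{4}$$

No hypothesis involves a target accuracy, and a node may hold a single measurement. The first condition in (a) holds, for example, when $\sigma_0\le p^2M^{-5}$. In the discussion below, $M,1/\eta,1/\sigma_0,1/p,1/\zeta$ are at most polynomial in $d$, so that $L\asymp\log d$ and $D\asymp d$.

**Constant step.** By (1), $q=O(\log(KL)/(1-\rho))$ rounds meet the network conditions of both cases and give $\chi\le2$. This holds for every graph and every partition. Accuracy $\varepsilon$ then takes $O(\log(d/\varepsilon))$ iterations.

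**One round per block.** Let $q=1$ and $M\ge2C_\star DL$. Taking the largest step allowed in (a) gives accuracy $\varepsilon$ after
$$O\Big(\Big[1+L^2\pi\tau_{\rm mix}+\tau_{\rm ret}\,\frac{DL}{M}\Big]\log\frac d\varepsilon\Big)$$
communication rounds. The cost of slow mixing and the cost of scarce data add.

### 4.2 The sample–communication tradeoff is sharp

**Theorem 2 (Converse).** *There is a universal $c>0$ with the following property. Suppose that*
$$M\le\tfrac14\,\eta\,\big(K\min_iQ_{ii}\big)\,d\log M .$$
*Then, with probability at least $1-e^{-cd}-e^{-cM^{1/3}}$, GOSSIP-PR converges to neither $\mathbf 1x_\star^\top$ nor $-\mathbf 1x_\star^\top$. This holds for every $\sigma_0>0$.*

Suppose that $1-\lambda$ is bounded below and that the diagonal entries of $Q$ are comparable. Then $\tau_{\rm ret}\le K\max_iQ_{ii}/(1-\lambda)\lesssim\operatorname{tr}Q$. If $\eta\operatorname{tr}Q\gtrsim1$ and the first two conditions of Theorem 1(a) hold, the two theorems locate the threshold for exact recovery at
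$$M\asymp\eta\,\operatorname{tr}(W^{2q})\;d\log d .$$

For example, take $q=1$ and balanced batches on a bounded-degree expander. Then $Q_{ii}\asymp1$ and $\tau_{\rm mix}=O(\log K)$. The threshold is $\eta Kd\log d$ throughout the range $1/K\lesssim\eta\lesssim1/(L^2\log K)$.

The logarithm in Theorem 2 comes from the largest intensity. Clipping removes it.

**Theorem 3 (Linear sample size).** *Run the clipped method at a level $B\ge C_\star$. If*
$$C_\star B\sqrt K\rho^q\sigma_0\le1,\qquad C_\star B^2\eta\pi\lambda\le1-\lambda,\qquad M\ge C_\star B^2\chi D,$$
*then (4) holds with probability at least $1-p-\zeta-2e^{-d/4}$.*

Take $B=C_\star$, a constant step and $q=O(\log K/(1-\rho))$. Then $M=O(d)$ suffices for every graph, partition and admissible initialization scale. This order is necessary for identifiability.

### 4.3 Why recovery occurs

We first analyze the clipped method. Solving for the disagreement expresses the network average as a centralized iteration with a memory term. Up to a constant, the memory kernel has total norm at most $\eta\pi\lambda/(1-\lambda)+\chi D/M$. When this is small, differences between averages evolve almost as they do under the population map.

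Near the hyperplane $x_\star^\perp$, the population map expands the signal direction faster than any other. The initial signal coordinates that fail to escape therefore lie in a very short interval. After escape the iterates contract to one signed solution, which proves Theorem 3.

For Theorem 1 we show that clipping at $B=40\sqrt L$ is never active. Deleting one measurement perturbs the signal coordinate, and the escape phase amplifies this perturbation polynomially. We therefore retune the initial signal coordinate of the leave-one-out trajectory so that both trajectories have nearly the same signal coordinate at the escape time. Only polynomially many retuned trajectories are needed, and each is independent of the deleted measurement.

## 5 Conclusion and limitations

GOSSIP-PR recovers the signal exactly from a near-linear number of measurements, and its sample requirement is governed by return probabilities of the gossip walk. The converse matches this requirement under the conditions of Section 4.2. We do not prove that the condition on $\tau_{\rm mix}$ is necessary, or that constant-size starts need the two extra logarithms in Theorem 1(b). The constants are not optimized. Noisy and complex measurements are not treated.

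## A Constants and standing conditions

Put
$$\ell=\tfrac1{200},\quad\vartheta=1-\tfrac\eta2,\quad\gamma_0=\tfrac{\sigma_0}{\sqrt K},\quad\nu=2\rho^q\sqrt K\sigma_0,\quad\mu=\eta\pi\tau_{\rm mix}.$$
We choose three universal constants in order: a small $\delta_0$, a smaller $c_0$, and a large $C_\star$. The universal constants $C,C_1,C_2$ do not depend on $c_0$ or $C_\star$. Since $M\ge C_\star$, we may assume that $L$ is large.

Appendices B–G concern the clipped method. For Theorem 3, set $\delta=\delta_0$. For Theorem 1, set $B=40\sqrt L$, with $\delta=\delta_0$ in case (a) and $\delta=\delta_0/L$ in case (b). In all cases
$$B^{-4}+B\sqrt{\frac{\chi D}M}+B^2\frac{\eta\pi\lambda}{1-\lambda}+B\nu\le c_0\delta .\tag{5}$$
Under the hypotheses of Theorem 1 we also have
$$L^2\mu\le c_0^2,\qquad\text{and in case (b),}\quad B\nu\le c_0\delta\gamma_0 .\tag{6}$$
These follow by substitution, using (1). In case (b), note that $\mu\le(K\rho^q)^2$, $\chi\le2$ and $\nu=2K\rho^q\gamma_0$. Condition (5) gives $\eta\lambda/(1-\lambda)\le1/2$, and hence $\lambda\le1-\eta$ and $\chi\le2K$.

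We write $x^t$ for the network average and $\|w\|_M=\|w\|/\sqrt M$ for $w\in\mathbb R^M$. Vectors in $\mathbb R^d$ are split as $x=(\alpha,z)$, with $\alpha=\langle x,x_\star\rangle$ and $z\perp x_\star$. "With high probability" means with failure probability at most $Ce^{-2L}$. We use a bounded number of such events, so their total failure probability is at most $e^{-L}\le\zeta$.

## B Independent initialization and probability events

Write $x^0=(\xi,z^0)$ and $X_\perp=(I-J)X^0$. The variable $\xi\sim\mathcal N(0,\sigma_0^2/(Kd))$ is independent of $(z^0,X_\perp,A)$. The Chernoff bound $(ue^{1-u})^{n/2}$ for $\chi_n^2/n$, applied at $u=4$ and $u=1/16$, gives
$$\gamma_0/4\le\|x^0\|\le2\gamma_0\le1/2,\qquad\|X_\perp\|_F\le2\sqrt K\sigma_0\tag{7}$$
except with probability $3e^{-0.8d}\le2e^{-d/4}$. Standard Gaussian bounds give, with high probability,
$$\|A\|\le C\sqrt M,\qquad\max_j\|a_j\|\le C\sqrt D,\qquad\max_j|b_j|\le4\sqrt L .\tag{8}$$

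Let $r_{n,i}$ be column $i$ of $\sqrt{\eta K/M}\,R_n^{1/2}$, and let $Z_n$ be the $Kd\times M$ matrix with columns $r_{n,o(j)}\otimes a_j$. Define
$$h_n=M\max_i\|r_{n,i}\|^2,\qquad\kappa_n=\|Z_n\|^2,\qquad\kappa=\sum_{n\ge1}\kappa_n,\qquad w_{ij}=\frac{\eta K}M\sum_{n\ge1}|(R_n)_{i,o(j)}| .$$
Note that $\sum_nh_n=\chi-1$.

**Lemma 4 (Network kernels).** *With high probability,*
$$\kappa\le C\Big(\frac{\eta\pi\lambda}{1-\lambda}+\frac{\chi D}M\Big),\qquad\max_i\sup_{\|v\|=1}\sum_jw_{ij}|a_j^\top v|\le\mu+C\sqrt{\frac{\mu\chi D}M}.$$
*In particular, $B^2\kappa\le Cc_0\delta$.*

*Proof.* We use the following inequality of Bandeira et al. (2023, Corollary 2.2 and Lemma 2.5). If $Z$ is an $n_1\times n_2$ matrix with centered, jointly Gaussian entries, then
$$\mathbb E\|Z\|\le C\big(\sigma+v\log^{3/2}(n_1+n_2)\big).$$
Here $\sigma^2=\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}$, and $v^2$ is the norm of the covariance matrix of the entries.

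For $Z_n$ we have $\|\mathbb EZ_nZ_n^\top\|=\|\sum_im_ir_{n,i}r_{n,i}^\top\|\le\eta\pi\lambda^n$. The columns are independent, so $\|\mathbb EZ_n^\top Z_n\|\le dh_n/M$ and $v^2\le h_n/M$. The map $A\mapsto\|Z_n\|$ is $\sqrt{h_n/M}$-Lipschitz in Frobenius norm, so its variance is at most $h_n/M$. Hence
$$\mathbb E\kappa_n\le C(\eta\pi\lambda^n+h_nD/M).$$
Finally, $\sqrt\kappa$ is a $\sqrt{\chi/M}$-Lipschitz function of $A$. Gaussian concentration proves the first bound.

For the second bound, $\sum_jw_{ij}\le\mu$. Also $w_{ij}\le\chi/M$, because the entries of $R_n\succeq0$ are bounded by its largest diagonal entry. By Cauchy–Schwarz, the supremum is at most $\sqrt\mu\,\|\operatorname{diag}_j(\sqrt{w_{ij}})A\|$. This norm has mean at most $\sqrt\mu+\sqrt{\chi d/M}$ by Chevet's inequality, and it is $\sqrt{\chi/M}$-Lipschitz. Apply concentration and a union bound over $i$. □

## C Population growth and refinement under perturbations

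The population step is $\Phi(x)=x-\eta\nabla F_{\rm pop}(x)$. Explicitly,
$$\Phi(\alpha,z)=(A_1\alpha,A_2z),\qquad A_1=1+3\eta(1-\|x\|^2),\qquad A_2=A_1-2\eta,$$
$$\nabla^2F_{\rm pop}(x)=(3\|x\|^2-1)I+6xx^\top-2x_\star x_\star^\top .\tag{9}$$
By (9), $\Phi$ is $(1+12\eta)$-Lipschitz on $\{\|x\|\le1.1\}$. On each ball $\{\|x\mp x_\star\|\le0.02\}$ the Hessian has spectrum in $[1,7]$, so $\Phi$ is $(1-\eta)$-Lipschitz there.

**Lemma 5.** *Let $x^t=(\alpha_t,z^t)$ satisfy $|\alpha_0|,\|z^0\|\le1/2$. Suppose that $\|x^{t+1}-\Phi(x^t)\|\le3\eta\delta$ whenever $\max_{k\le t}\|x^k\|\le2$. Then:*

1. *For all $t$, $\|x^t\|\le1+\delta$ and $3\|z^t\|^2\le1+8\delta$.*
2. *If $8\delta\le|\alpha_t|\le0.6$, then $\alpha_{t+1}/\alpha_t\ge1+\eta/2$. For $v\in[8\delta,1/2]$ and $s=\pm1$, the inequality $s\alpha_t\ge v$ persists once it holds.*
3. *If $s\alpha_{t'}\ge\ell/2$, then $\|x^t-sx_\star\|\le0.02$ for all $t\ge t'+C/\eta$.*

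*Proof.* (1) On $\|x\|\le1.1$ we have $0<A_2<A_1\le5/4$. The functions
$$g_1(v)=v(1+3\eta(1-v^2)),\qquad g_2(v)=v(1+\eta(1-3v^2))$$
increase on $[0,1.1]$. They satisfy $\|\Phi(x)\|\le g_1(\|x\|)$ and $\|A_2z\|\le g_2(\|z\|)$. Moreover $g_1(v)\le v-6\eta\delta$ at $v=1+\delta$, and $g_2(v)\le v-4\eta\delta$ at $v=3^{-1/2}+2\delta$. These two levels are therefore never exceeded.

(2) If $|\alpha_t|\le0.6$, then $\|x^t\|^2\le0.7$ and $A_1\ge1+0.9\eta$. This gives the growth claim. If $s\alpha_t\ge0.6$, then $A_1\ge1-\delta$ gives $s\alpha_{t+1}\ge1/2$. Persistence follows from these two facts.

(3) Take $s=1$, so that $\alpha_t\ge\ell/2$ for $t\ge t'$. Since $A_2/A_1\le1-1.6\eta$,
$$\frac{\|z^{t+1}\|}{\alpha_{t+1}}\le\frac{A_2\|z^t\|+3\eta\delta}{A_1\alpha_t-3\eta\delta}\le(1-\eta)\frac{\|z^t\|}{\alpha_t}+C\eta\delta .$$
Thus $\|z^t\|\le0.01$ for all $t\ge t'+C/\eta$. From then on,
$$|1-\alpha_{t+1}|\le(1-3\eta\alpha_t)|1-\alpha_t|+3\eta\alpha_t(10^{-4}+2\delta/\ell).$$
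After $C/\eta$ further steps, $|1-\alpha_t|\le0.01$ holds permanently. □

## D Uniform control of the clipped Hessian

**Lemma 6.** *With high probability, the following holds for all $\|x\|\le2$ and all $e\in\mathbb R^M$ with $B\|e\|_M\le1$. Let $\Omega=\operatorname{diag}(\phi_j'(a_j^\top x+e_j))$, possibly with one entry replaced by zero. Then $\|\Omega\|\le3B^2$ and*
$$\tfrac1M\|A^\top|\Omega|A\|\le C,\qquad\big\|\tfrac1MA^\top\Omega A-\nabla^2F_{\rm pop}(x)\big\|\le C(c_0\delta+B\|e\|_M).$$

*Proof.* Put $\epsilon=B^{-4}+B\sqrt{D/M}\le c_0\delta$.

*Step 1: tails.* With high probability, for all $\theta\ge0$ and $\|v\|\le2$,
$$\frac1M\sum_j(a_j^\top v)^2\,\mathbb 1\{(a_j^\top v)^2\ge\theta\}\le C\Big(e^{-\theta/32}+\frac DM\Big).\tag{10}$$
By scaling, it suffices to prove this for unit $v$ with $e^{-\theta/8}$ in place of $e^{-\theta/32}$. Put $s=\sqrt\theta/2$. The left side is at most $4H(v)^2/M$, where
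$$H(v)=\|(|Av|-s)_+\|=\sup_{\|w\|\le1}\{\langle w,Av\rangle-s\|w\|_1\}.$$
Apply the Sudakov–Fernique inequality against $\langle g,w\rangle+\langle g',v\rangle-s\|w\|_1$, where $g,g'$ are independent standard Gaussian vectors. Since $\mathbb E(|g_1|-s)_+^2\le e^{-s^2/2}$, this gives
$$\mathbb E\sup_vH(v)\le\sqrt d+\sqrt{Me^{-\theta/8}}.$$
The supremum is $1$-Lipschitz in $A$. Use concentration and a union bound over the integers $0\le\theta\le\lceil8L\rceil$. All other $\theta$ follow by monotonicity, since $e^{-L}\le1/M$.

*Step 2: the case $e=0$.* For unit $v$, let $S(u,v)=\frac1M\sum_j\min\{u_j^2,B^2\}(a_j^\top v)^2$. We claim that, uniformly in $x$ and $v$,
$$|S(Ax,v)-\|x\|^2-2\langle x,v\rangle^2|\le C\epsilon.\tag{11}$$
Let $\theta_0=200\log B\le B^2$ and $h(s,t)=\min\{s^2,\theta_0\}\min\{t^2,\theta_0\}$. Considering the larger of $|s|$ and $|t|$ shows that
$$0\le\min\{s^2,B^2\}t^2-h(s,t)\le k(s)+k(t),\qquad k(s)=\int_0^{B^2}s^2\,\mathbb 1\{s^2\ge\max(\theta,\theta_0)\}\,d\theta .$$
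Take $s=a_j^\top x$ and $t=a_j^\top v$. By (10), the empirical mean of $k(s)+k(t)$ is at most $C(\theta_0e^{-\theta_0/32}+B^2D/M)\le C\epsilon$. Gaussian tails give $|\mathbb E[s^2t^2-h(s,t)]|\le Ce^{-\theta_0/16}\le C\epsilon$.

It remains to compare the empirical and population means of $h$. By (8), both are $C\theta_0^{3/2}$-Lipschitz in $(x,v)$. Hoeffding's inequality on a $B^{-5}$-net bounds their difference, with high probability, by
$$C\theta_0^2\sqrt{(d\log B+L)/M}+C\theta_0^{3/2}B^{-5}\le C\epsilon.$$
This proves (11).

*Step 3: general $e$.* The function $u\mapsto\min\{|u|,B\}$ is even and subadditive, so
$$|S(Ax+e,v)^{1/2}-S(Ax,v)^{1/2}|\le S(e,v)^{1/2}.$$
Split the sum $S(e,v)$ according to whether $(a_j^\top v)^2\ge B^2$. By (10), $S(e,v)\le B^2\|e\|_M^2+C\epsilon^2$. Hence (11) holds for $Ax+e$ with error $C(\epsilon+B\|e\|_M)$.

*Step 4: conclusion.* We have $\phi_j'(u)=3\min\{u^2,B^2\}-\min\{b_j^2,B^2\}$ up to an error of at most $2B^2\mathbb 1\{|b_j|>B\}$. Moreover,
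$$t^2\,\mathbb 1\{|b_j|>B\}\le t^2\,\mathbb 1\{t^2\ge B^2\}+b_j^2\,\mathbb 1\{b_j^2\ge B^2\}.$$
By (10), this error contributes at most $C\epsilon$ to $\frac1Mv^\top A^\top\Omega Av$. Deleting one entry contributes at most $CB^2D/M\le C\epsilon$. The quadratic form is therefore $3S(Ax+e,v)-S(Ax_\star,v)+O(\epsilon)$, and comparison with (9) gives the second bound. The form with $|\Omega|$ is at most $3S(Ax+e,v)+S(Ax_\star,v)\le C$. □

The bounds of Lemma 6 pass to averages of such matrices $\Omega$. Since $\Omega^2\preceq3B^2|\Omega|$, they imply
$$\|\Omega Av\|_M\le CB\|v\|,\qquad\|\tfrac1MA^\top\Omega w\|\le CB\|w\|_M.\tag{12}$$

## E Network comparison

Fix data satisfying (8) and Lemmas 4 and 6. Fix $z^0$ and $X_\perp$ with $\|z^0\|\le1/2$ and $\|X_\perp\|_F\le2\sqrt K\sigma_0$.

An *orbit* is a run of the clipped method with these $z^0,X_\perp$ and any $\xi\in[-1/2,1/2]$. It is *full* if it uses all the data, and *$j$-deleted* if $\phi_j$ is replaced by zero. The *constant solutions* are $0$ and $\pm\mathbf 1x_\star^\top$. For a sequence $(v^k)$, write
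$$\langle v\rangle_t=\max_{k\le t}\vartheta^{t-k}\|v^k\|,$$
using $\|\cdot\|_M$ for sequences in $\mathbb R^M$.

**Lemma 7 (Comparison).** *There is a universal $C_1\ge1$ such that the following holds. Put $\iota=C_1B\nu$, and consider one of these pairs:*

1. *an orbit and a constant solution, with $N_t=\iota\vartheta^t$;*
2. *two full orbits, with $N_t=0$;*
3. *a full orbit and a $j$-deleted orbit, with $N_t=C_1B^2\frac{\sqrt{\chi D}}M\max_{k\le t}|a_j^\top y^k_{o(j)}|$.*

*Mark the second member by tildes and let $\Delta^t=x^t-\tilde x^t$. If both averages have norm at most $2$ through time $t$, then*
$$\|\Delta^{t+1}-\Phi(x^t)+\Phi(\tilde x^t)\|\le\eta\,(\delta\langle\Delta\rangle_t+N_t),\tag{13}$$
$$\max_i\|y_i^t-\tilde y_i^t\|\le C\sqrt\chi\,(\langle\Delta\rangle_t+N_t).\tag{14}$$

*Proof.* *Step 1: eliminating the disagreement.* Put $u_j^t=a_j^\top y^t_{o(j)}$, $\phi^t=(\phi_j(u_j^t))_j$ and $e^t=u^t-Ax^t$. Let $\psi_i^t$ be row $i$ of $(Q^tP-J)X_\perp$, and let $f_j^t=a_j^\top\psi^t_{o(j)}$. Unrolling $Y^{t+1}=Q(Y^t-\eta G(Y^t))$ gives
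$$\begin{aligned}x^{t+1}&=x^t-\tfrac\eta MA^\top\phi^t,\\ y_i^t&=x^t+\psi_i^t-\sum_{n=1}^t(r_{n,i}^\top\otimes I_d)Z_n\phi^{t-n},\\ e^t&=f^t-\sum_{n=1}^tZ_n^\top Z_n\phi^{t-n}.\end{aligned}\tag{15}$$
The rows of $Q^tP-J$ have norm at most $\rho^q\lambda^t$. By Cauchy–Schwarz and (8), $\|\psi_i^t\|\le\nu\vartheta^t$ and $\|f^t\|_M\le C\nu\vartheta^t$. For a constant solution, $\psi$, $f$, $e$ and $\phi$ all vanish.

Since $R_{n+1}\preceq\lambda R_n$, we have $\kappa_{n+1}\le\lambda\kappa_n$ and $h_{n+1}\le\lambda h_n$. For either sequence, the tail beyond index $m$ is at most $\lambda^m$ times the total. Summation by parts shows that inserting the weights $\vartheta^{-n}$ multiplies the total by at most $(1-\lambda)/(\vartheta-\lambda)\le2$. Thus
$$\sum_n\kappa_n\vartheta^{-n}\le2\kappa,\qquad\sum_nh_n\vartheta^{-n}\le2\chi,\qquad\sum_n\sqrt{\kappa_nh_n}\,\vartheta^{-n}\le2\sqrt{\kappa\chi}.\tag{16}$$

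*Step 2: an a priori bound.* For $k\le t$, (12) and the Lipschitz bound on $\phi_j$ give $\|\phi^k\|_M\le CB+3B^2\|e^k\|_M$. Insert this in the last line of (15) and use $B^2\kappa\le Cc_0\delta$. This yields
$$B\max_{k\le t}\|e^k\|_M\le C(B\nu+B^2\kappa)\le Cc_0\delta .$$
The same holds for $\tilde e$. Lemma 6 therefore applies along the segment from $\tilde u^k$ to $u^k$, with error $Cc_0\delta$.

*Step 3: differences.* Let $\Omega^k$ be the average of the slope matrices along this segment, with the entry of any deleted sample set to zero. Then
$$\phi^k-\tilde\phi^k=v^k+g^k\mathbf 1_j,\qquad v^k=\Omega^k(A\Delta^k+e^k-\tilde e^k).$$
Here $\mathbf 1_j$ is a coordinate vector. The scalar $g^k$ equals $\phi_j(u_j^k)$ in case 3 and is zero otherwise. By (12),
$$\langle v\rangle_t\le CB\big(\langle\Delta\rangle_t+B\langle e-\tilde e\rangle_t\big).\tag{17}$$
By (8), $\|Z_n\mathbf 1_j\|\le C\sqrt{h_nD/M}$. Subtracting the last lines of (15) and using (16) gives
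$$\langle e-\tilde e\rangle_t\le\langle f-\tilde f\rangle_t+2\kappa\langle v\rangle_t+C\frac{\sqrt{\kappa\chi D}}M\langle g\rangle_t .$$
Set $n_t=B\langle f-\tilde f\rangle_t+\frac{\sqrt{\chi D}}M\langle g\rangle_t$. Substitute (17) and absorb the term with coefficient $CB^2\kappa\le1/2$. The result is
$$B\langle e-\tilde e\rangle_t\le C\big(c_0\delta\langle\Delta\rangle_t+n_t\big).\tag{18}$$

The first line of (15) gives
$$\Delta^{t+1}=\big(I-\tfrac\eta MA^\top\Omega^tA\big)\Delta^t-\tfrac\eta MA^\top\Omega^t(e^t-\tilde e^t)-\tfrac\eta Mg^ta_j .$$
By Lemma 6, the first term is within $C\eta c_0\delta\|\Delta^t\|$ of $\Phi(x^t)-\Phi(\tilde x^t)$. By (12), (18) and (8), the other two terms have total norm at most $C\eta(c_0\delta\langle\Delta\rangle_t+n_t)$. Since $|g^k|\le3B^2|u_j^k|$, we have $Cn_t\le N_t$ when $C_1$ is large. This proves (13).

The second line of (15), together with (16), gives
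$$\|y_i^t-\tilde y_i^t\|\le\|\Delta^t\|+\|\psi_i^t-\tilde\psi_i^t\|+2\sqrt{\kappa\chi}\,\langle v\rangle_t+C\frac{\chi\sqrt D}M\langle g\rangle_t .$$
Now (17), (18) and $B\sqrt\kappa\le1$ prove (14). □

By (5), $\iota\le\delta$. Comparing with the zero solution in (13) shows that **every orbit, full or deleted, satisfies Lemma 5**. In particular, the norm condition of Lemma 7 holds at all times.

## F Escape and exact convergence: proof of Theorem 3

Consider the convex set
$$\mathcal S=\{(\alpha,z):|\alpha|\le2\ell,\ 3\|z\|^2\le1+8\delta\}.$$
On $\mathcal S$ we have $\|x\|\le0.6$. By (9), the blocks of $\nabla\Phi(x)$ along and orthogonal to $x_\star$ satisfy
$$(\nabla\Phi)_{\parallel\parallel}\ge1+1.9\eta,\qquad\|(\nabla\Phi)_{\parallel\perp}\|\le4\eta|\alpha|,\qquad\|(\nabla\Phi)_{\perp\perp}\|\le1+\eta(1-3\|x\|^2).\tag{19}$$
For a pair as in Lemma 7, put
$$\Delta_t^\parallel=|\alpha_t-\tilde\alpha_t|,\qquad\Delta_t^\perp=\|z^t-\tilde z^t\|,\qquad\Delta_t^*=\max_{k\le t}\max\{\Delta_k^\parallel,\Delta_k^\perp\}.$$

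**Lemma 8 (Invariant cone).** *Suppose that $x^t,\tilde x^t\in\mathcal S$, $\Delta_t^\parallel=\Delta_t^*$ and $N_t\le\delta\Delta_t^\parallel$. Then $\Delta_{t+1}^\parallel=\Delta_{t+1}^*\ge(1+1.8\eta)\Delta_t^\parallel$.*

*Proof.* Since $\langle\Delta\rangle_t\le2\Delta_t^*$, the error in (13) is at most $3\eta\delta\Delta_t^\parallel$. Integrating (19) along the segment gives
$$\Delta_{t+1}^\parallel\ge[1+\eta(1.9-8\ell-3\delta)]\Delta_t^\parallel,\qquad\Delta_{t+1}^\perp\le[1+\eta(1+8\ell+3\delta)]\Delta_t^\parallel .$$
The claim follows because $8\ell+3\delta\le0.1$. □

**Escape.** Let $T_0$ be the least integer with $(1+1.8\eta)^{T_0}\ge\sqrt{Kd}/(\sigma_0p)$. Then
$$\eta T_0\le1+\log\frac{\sqrt{Kd}}{\sigma_0p}\le2L.$$
Suppose two full orbits, with initial coordinates $\xi$ and $\tilde\xi$, both satisfy $|\alpha_t|\le\ell$ for all $t\le T_0$. Since $\Delta_0^\perp=0$, Lemma 8 applies at every step and gives $|\xi-\tilde\xi|\le\sigma_0p/\sqrt{Kd}$.

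Conditionally on $(A,z^0,X_\perp)$, the density of $\xi$ is at most $\sqrt{Kd}/\sigma_0$. So, outside an additional event of probability at most $p$, the actual orbit satisfies
$$t_0:=\min\{t:|\alpha_t|>\ell\}\le T_0 .$$
From now on we assume this and (7).

**Convergence.** Let $s_\star=\operatorname{sign}\alpha_{t_0}$. By Lemma 5, $\|x^t-s_\star x_\star\|\le0.02$ for all $t\ge t_1:=t_0+\lceil C/\eta\rceil$. Compare with the constant solution $X_\star=s_\star\mathbf 1x_\star^\top$. For $t\ge t_1$, (13) gives
$$\|\Delta^{t+1}\|\le(1-\eta)\|\Delta^t\|+\eta\delta(\langle\Delta\rangle_t+\vartheta^t).$$
Since $\langle\Delta\rangle_{t_1}\le3$, induction yields $\langle\Delta\rangle_t\le3\vartheta^{t-t_1}$. By (14) and $\chi\le2K$,
$$\max_i\|y_i^t-s_\star x_\star\|\le C\sqrt K\,\vartheta^{t-t_1}\qquad(t\ge t_1).\tag{20}$$

Row $i$ of $G(Y^t)$ equals $\frac KM\sum_{o(j)=i}\Omega^t_{jj}a_ja_j^\top(y_i^t-s_\star x_\star)$. By Lemma 6, its norm is at most $CK\|y_i^t-s_\star x_\star\|$. Hence (2) gives $\|X^{t+1}-X_\star\|_F\le CK^2\vartheta^{t-t_1}$. This implies (4) for the clipped method and proves Theorem 3. □

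## G Removing the clipping: proof of Theorem 1

Appendix F used only (5), so the clipped run at level $B=40\sqrt L$ satisfies (4). By (8), every $|b_j|\le B$. It remains to prove that $\|u^t\|_\infty\le B$ for all $t$. The clipped run and GOSSIP-PR then coincide by induction on $t$.

### G.1 An envelope for the actual orbit

Along the actual orbit, define for $t<t_0$
$$\omega_t=1-3\|x^t\|^2+4|\alpha_t|+16\delta,\qquad\Gamma_t=\prod_{k=t}^{t_0-1}(1+\eta\omega_k)^{-1}.$$
Set $\Gamma_t=1$ for $t\ge t_0$. By Lemma 5(1), $0\le\omega_t\le1.1$. Thus $\Gamma_t$ is nondecreasing and $\Gamma_{t+1}\le(1+1.1\eta)\Gamma_t$.

**Lemma 9 (Shadowing).** *Take a pair as in Lemma 7 whose first member is the actual orbit, and let $E>0$. Assume that:*

- *$\tilde x^t\in\mathcal S$ and $N_t\le\delta E\Gamma_t$ for $t<t_0$;*
- *$\Delta_0^\perp\le E\Gamma_0$ and $\Delta_{t_0}^\parallel\le E$;*
- *either $\tilde x\equiv0$ or $E\le\delta$.*

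*Then $\Delta_t^*\le E\Gamma_t$ for all $t\le t_0$.*

*Proof.* We first show that, for $t<t_0$,
$$\Delta_t^*\le E\Gamma_t\quad\Longrightarrow\quad\Delta_{t+1}^\perp\le E\Gamma_{t+1}.\tag{21}$$
Under the premise, the error in (13) is at most $3\eta\delta E\Gamma_t$. If $\tilde x\equiv0$, then (21) follows from the formula for $A_2$. If $E\le\delta$, every point $x=(\alpha,z)$ between $x^t$ and $\tilde x^t$ satisfies $3\|x\|^2\ge3\|x^t\|^2-8\delta$ and $|\alpha|\le|\alpha_t|+\delta$. Then (19) gives
$$\Delta_{t+1}^\perp\le\big[1+\eta(1-3\|x^t\|^2+4|\alpha_t|+15\delta)\big]E\Gamma_t\le E\Gamma_{t+1}.$$

Now suppose the conclusion first fails at some $t\le t_0$. By (21), or by assumption if $t=0$, we have $\Delta_t^\perp\le E\Gamma_t$. Hence $\Delta_t^\parallel=\Delta_t^*>E\Gamma_t$. By Lemma 8 and $\Gamma_{k+1}\le(1+1.1\eta)\Gamma_k$, this property persists up to time $t_0$. This contradicts $\Delta_{t_0}^\parallel\le E$. □

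**Lemma 10.** *We have $\iota\le2\delta\Gamma_0$, and $\|x^t\|\le3\Gamma_t$ for all $t$.*

*Proof.* It suffices to show that $\|x^0\|\le2\Gamma_0$ and $\iota\le2\delta\Gamma_0$. Lemma 9 with $\tilde x\equiv0$ and $E=2$ then covers $t\le t_0$, and Lemma 5(1) covers later times.

*Case (a).* For $\eta\le1/12$ we have $(1+1.1\eta)^3\le(1+1.8\eta)^2$. Therefore
$$\Gamma_0\ge(1+1.1\eta)^{-T_0}\ge\Big(\frac{\sigma_0p}{2\sqrt{Kd}}\Big)^{2/3}\ge\sigma_0\Big(\frac{C_\star K^2L^2}4\Big)^{1/3}.$$
Both inequalities follow, because $\|x^0\|\le2\sigma_0$ and $\iota\le C\sqrt{KL}\,\sigma_0$.

*Case (b).* By (6) and (7), $\iota\le\delta\|x^0\|$. So only $\|x^0\|\le2\Gamma_0$ needs proof. With $g_2$ as in the proof of Lemma 5, comparison with zero gives
$$\|x^{t+1}\|\ge g_2(\|x^t\|)-\eta\delta(\langle x\rangle_t+\|x^0\|).$$
We have $g_2(v)\ge(1+\eta/4)v$ on $[0,1/2]$ and $g_2\ge1/2+\eta/8$ on $[1/2,1.1]$. So the norm increases until it reaches $1/2$, and never falls below $1/2$ afterwards. Consequently $\langle x\rangle_t+\|x^0\|\le4\|x^t\|$. For $t<t_0$ this gives
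$$\frac{\|x^{t+1}\|}{\|x^t\|}\ge1+\eta(1-3\|x^t\|^2-4\delta)\ge(1+\eta\omega_t)\,e^{-2\eta(4|\alpha_t|+20\delta)} .$$
The geometric growth in Lemma 5(2) gives $\eta\sum_{t<t_0}|\alpha_t|\le8\delta\eta T_0+3\ell$. Also $\delta\eta T_0\le2\delta_0$. Multiplying over $t<t_0$ yields
$$\|x^0\|/\Gamma_0\le(1+\delta)\,e^{24\ell+208\delta_0}\le2 .\qquad\square$$

### G.2 Leave-one-out orbits matched at the escape time

Let $T_1=\lceil L^2/\eta\rceil\ge t_1$. For each sample $j$, time $n\le T_0$ and grid point $g\in M^{-1}\mathbb Z\cap[-1/2,1/2]$, we select one $j$-deleted orbit. It starts from the smallest $\xi\in[-1/2,1/2]$ for which $\tilde\alpha_n=g$, or from $\xi=0$ if there is none.

The node states of this orbit are functions of $z^0$, $X_\perp$ and $(a_k)_{k\ne j}$. They are therefore independent of $a_j$. There are at most $CL^3(M/\eta)^2\le e^{3L}$ tuples $(j,n,g,t)$ with $t\le T_1$. A union bound, taken without conditioning on the earlier events, shows that with high probability all selected orbits satisfy
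$$|a_j^\top\tilde y^t_{o(j)}|\le4\sqrt L\,\|\tilde y^t_{o(j)}\|\qquad(t\le T_1).\tag{22}$$

For the actual orbit, define
$$U=\max_{t\le T_1}\frac{\|u^t\|_\infty}{\Gamma_t},\qquad E=\frac{C_1B^2\sqrt{\chi D}}{\delta M}\,U+\frac1M .$$
Lemma 10 and (14), applied against the zero solution, give $\|y_i^t\|\le C\sqrt\chi\,\Gamma_t$. Hence $U\le C\sqrt{\chi D}$. By (5),
$$E\le Cc_0^2\delta\le\delta,\qquad\sqrt{\chi D}\,E\le C_1c_0^2U+c_0 .\tag{23}$$

Fix $j$. If $t_0=0$, then $|\alpha_{t_0}|\le1/2$. If $t_0\ge1$, then $|\alpha_{t_0}|\le\frac54\ell+\delta\le\frac32\ell$. Let $g$ be $\alpha_{t_0}$ rounded toward zero on the grid.

By Lemma 5(2), the $j$-deleted orbits started at $\xi=\pm1/2$ satisfy $\pm\tilde\alpha_{t_0}\ge1/2$. By the intermediate value theorem, the orbit selected for $(j,t_0,g)$ has $\tilde\alpha_{t_0}=g$. We compare the actual orbit with this one.

If $t_0\ge1$, then $|g|<2\ell$, so persistence forces $\tilde x^t\in\mathcal S$ for $t<t_0$. In all cases $\Delta_0^\perp=0$ and $\Delta_{t_0}^\parallel\le1/M\le E$. The definition of $E$ gives $N_t\le\delta E\Gamma_t$ for $t\le T_1$. Lemma 9 therefore yields $\|\Delta^t\|\le2E\Gamma_t$ for $t\le t_0$.

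For $t_0\le t<t_1$, (13) gives
$$\|\Delta^{t+1}\|\le(1+13\eta)\max_{k\le t}\|\Delta^k\|+\eta\delta E.$$
Since $t_1-t_0=\lceil C/\eta\rceil$, we obtain $\max_{k\le t_1}\|\Delta^k\|\le C_2E$ with $C_2\ge2$.

Because $s_\star g\ge\ell/2$, Lemma 5(3) places both averages within $0.02$ of $s_\star x_\star$ from time $t_1$ on. The bound $C_2E$ then persists up to $T_1$, since $(1-\eta+\eta\delta)C_2E+\eta\delta E\le C_2E$. By (14),
$$\max_i\|y_i^t-\tilde y_i^t\|\le C\sqrt\chi\,E\,\Gamma_t\qquad(t\le T_1).\tag{24}$$

### G.3 Closing the bound

The sum in the second line of (15) equals $\frac{\eta K}M\sum_{n,j}(R_n)_{i,o(j)}\phi_j^{t-n}a_j$. For $t\le T_1$ we have $|\phi_j^{t-n}|\le3B^2U\Gamma_t$. Lemmas 4 and 10 therefore give
$$\|y_i^t\|\le3\Gamma_t+\nu+3B^2\Big(\mu+C\sqrt{\frac{\mu\chi D}M}\Big)U\Gamma_t\le\Big(4+\frac U{16\sqrt L}\Big)\Gamma_t .\tag{25}$$
The last step uses $\nu\le\iota\le\Gamma_0$. It also uses (5) and (6), which bound the coefficient of $U\Gamma_t$ by $Cc_0^2/\sqrt L$.

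Combine (8) with (22)–(25). For every $j$ and every $t\le T_1$,
$$|u_j^t|\le4\sqrt L\,\|y^t_{o(j)}\|+C\sqrt{\chi D}\,E\,\Gamma_t\le\Big(16\sqrt L+\frac U4+\frac U4+1\Big)\Gamma_t .$$
Dividing by $\Gamma_t$ and maximizing gives $U\le34\sqrt L<B$. Since $\Gamma_t\le1$, clipping is inactive through time $T_1$.

For $t>T_1$, use (8), (20), $\sqrt{DK}\le M\le e^L$ and $t_1\le CL/\eta$. They give
$$|u_j^t|\le4\sqrt L+Ce^{L}e^{-(L^2-CL)/2}\le B.$$
Clipping is therefore never active. The total failure probability is at most $2e^{-d/4}+\zeta+p$, which proves Theorem 1. □

## H Instability: proof of Theorem 2

Let $\mathcal M(X)=P[PX-\eta G(PX)]$ be the unclipped update. Let $\mathcal V$ be the space of $K\times d$ matrices whose columns lie in the range of $P$. The map $\mathcal M$ takes values in $\mathcal V$ and depends only on the projection of $X$ onto $\mathcal V$. The projection of $X^0$ has a density on $\mathcal V$. It therefore suffices to show that the basin of $X_\star=\pm\mathbf 1x_\star^\top$ is a null subset of $\mathcal V$.

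**An unstable direction.** Let $j$ maximize $b_j^2$. A standard Gaussian square exceeds $\log M$ with probability at least $cM^{-2/3}$. Hence $b_j^2>\log M$ except with probability $e^{-cM^{1/3}}$. The components of the sensing vectors orthogonal to $x_\star$ are independent of $(b_k)$. So $\|a_j\|^2\ge d/4$ except with probability $e^{-cd}$.

The Jacobian of $\mathcal M$ at $X_\star$ is the symmetric operator $P(I-\eta H)P$. Here $H$ is block diagonal, with blocks $\frac{2K}M\sum_{o(k)=i}b_k^2a_ka_k^\top\succeq0$. Put $i=o(j)$ and $V=(P\mathbf 1_i)a_j^\top\in\mathcal V$. Then $\|V\|_F^2=Q_{ii}\|a_j\|^2$, and row $i$ of $PV$ is $Q_{ii}a_j^\top$. The Rayleigh quotient of the Jacobian at $V$ is thus at most
$$1-\frac{2\eta K}M\,Q_{ii}\,b_j^2\,\|a_j\|^2<-1 .$$

**The locally trapped set is null.** Split $\mathcal V=\mathcal V_u\oplus\mathcal V_c$ orthogonally, where $\mathcal V_u\ne\{0\}$ is spanned by the eigenvectors whose eigenvalues have modulus above one. Choose $\epsilon>0$ so that these moduli are at least $1+5\epsilon$. On a small closed ball around $X_\star$, the nonlinear part of $\mathcal M$ is $\epsilon$-Lipschitz. Let $\mathcal Z$ be the closed set of points whose forward trajectories stay in this ball.

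Suppose two points of $\mathcal Z$ have a difference $(v_u,v_c)$ with $\|v_u\|\ge\|v_c\|$. After one step, the first component has norm at least $(1+3\epsilon)\|v_u\|$, and the second has norm at most $(1+2\epsilon)\|v_u\|$. Iterating contradicts boundedness unless the two points coincide. Thus $\mathcal Z$ meets each translate of $\mathcal V_u$ in at most one point, and it is null by Fubini's theorem.

**Preimages are null.** The map $\mathcal M$ is polynomial. Its Jacobian at zero is $P(I+\eta H/2)P$, which is positive definite on $\mathcal V$. The Jacobian determinant is therefore a nonzero polynomial, so $\mathcal M$ is a local diffeomorphism outside a null set. Preimages of null sets are consequently null. The basin of $X_\star$ is contained in $\bigcup_{n\ge0}\mathcal M^{-n}(\mathcal Z)$, so it is null. □
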